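# Tracking a Moving Optimum by Adaptive Stochastic Quasigradient Procedures

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a sequence of stochastic optimization problems

$$\min_{x\in R^n}F_s(x),\qquad s=0,1,\dots, \tag{1}$$

whose solution $\theta_s$ drifts with $s$. The solution is followed by the stochastic quasigradient (SQG) method

$$x^{s+1}=x^s-\rho_s\xi^s, \tag{2}$$

where $\xi^s$ is an unbiased estimate of $\nabla F_s(x^s)$. Nothing else is observed. The error of a run of length $N$ is

$$J_N(\rho)=\sum_{s=0}^{N-1}E\|\nabla F_s(x^s)\|^2. \tag{3}$$

Small steps lag behind the solution and large steps amplify the noise. The right stepsize therefore depends on the drift, which is unknown.

As in [1], a nonrandom sequence of steps will be called *programmed*. For a fixed objective, Mirzoakhmedov and Urasiev [1], [2] proposed the on-line rule

$$\rho_{s+1}=\rho_s\,a^{\langle\xi^{s+1},\,x^s-x^{s+1}\rangle},\qquad a>1, \tag{4}$$

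and proved Cesàro convergence after adding a damping term. The motive in [1] was stronger than convergence: the rule should do about as well as a programmed rule tuned with exact knowledge of the problem. This was supported there by experiments.

We prove such a comparison for a moving solution. Assume that the quasigradients are bounded, that the step is capped at a small level, and that $a$ is close enough to 1. We obtain inequalities

$$J_N(\rho)\le \Gamma\,J_N(\alpha)+CQ$$

for every $N$ and every programmed sequence $\alpha$ in the permitted range. Here $Q$ is proportional to the total variation of $1/\alpha_s$ plus initial terms. For a constant step it does not depend on $N$. In the following list, $\eta$ measures the smallness of the cap and of $\ln a$.

- For quadratic functions with a common Hessian and an **arbitrary** nonrandom drift, $\Gamma=2+O(\eta)$. The competitor may know the whole drift in advance. The factor depends neither on the dimension nor on the condition number, and 2 cannot be lowered for this rule (Theorems 1 and 2).
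- If the drift is instead a martingale with nonrandom intensity, $\Gamma=1+O(\eta)$ (Theorem 3).
- For smooth nonquadratic functions, under a secant condition and a restriction on how fast their shape changes, a damped rule has a constant factor $\Gamma$. Each coordinate may have its own step if the noise components are independent. The competitor then also has one step per coordinate, and $\Gamma$ is still free of the dimension (Theorem 4).

Rules driven by successive gradients go back to Kesten [3]. They reappear in adaptive filtering and learning [4]–[6], lately under the name of hypergradient descent. Recent theory [7], [8] treats a fixed objective. For tracking, the evidence comes from experiments [4], [9] and approximate steady-state calculations [5].

A related scheme [10], analyzed by Kushner and Yang [11], performs gradient descent on the stationary error as a function of the step. That analysis is asymptotic and assumes stationarity, and such a descent can end at an arbitrarily poor local minimum (Section 5). Other guarantees use a known or estimated bound on the drift [12], [13]. Others again combine a family of trackers whose size grows with the horizon, to reach minimax rates up to logarithms [14] or to select a step with the help of unbiased observations of the solution [15]. We know of no earlier result that compares a single self-tuning run with the best step for every drift.

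Section 2 describes the method and Section 3 contains the theorems and proofs. Section 4 concerns implementation, and Section 5 applies the results to particular problems.

## 2 Algorithm Description

Let $B_s$ be the $\sigma$-field generated by the history before $\xi^s$ is observed, including $x^s$ and $\theta_s$. Write $E_s=E(\,\cdot\,/B_s)$. We assume

$$\xi^s=g^s+\varepsilon^s,\qquad g^s=\nabla F_s(x^s),\qquad E_s\varepsilon^s=0. \tag{5}$$

Fix $0\le\rho_-<\rho_+$, a positive $\rho_0\in[\rho_-,\rho_+]$, and $\delta\ge0$. The rule is

$$\rho_{s+1}=\pi\Big(\rho_s\,a^{\langle\xi^{s+1},\,x^s-x^{s+1}\rangle-\delta\|x^s-x^{s+1}\|^2}\Big), \tag{6}$$

where $\pi$ is the projection on $[\rho_-,\rho_+]$. In Theorems 1–3 we take $\delta=0$, so that (6) is just (4) with bounds on the step. The damping used in Theorem 4 is quadratic in the step, whereas that of [1] is linear. Put $\beta=\ln a$.

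Here is the informal reason for the factor 2. Let the functions have Hessian $H$, let $\tau=E\langle\varepsilon,H\varepsilon\rangle$, and let the drift be slow and stationary. With a small constant step $\rho$,

$$E\|g^s\|^2\approx D(\rho)+\tfrac12\rho\tau,\qquad E\langle\xi^{s+1},\xi^s\rangle\approx D(\rho)-\tfrac12\rho\tau,$$

where the lag error $D(\rho)$ decreases with $\rho$. So the rule is at rest where the two parts of the error are equal. A larger step increases one part and a smaller step increases the other. No step can therefore do more than halve the sum. This is the balancing principle of adaptive estimation [17]. For a random walk, $D(\rho)$ is proportional to $1/\rho$ and balance gives the exact minimum. This reflects the whiteness of the innovations of an optimal filter [16].

For a general drift there is no steady state. We use instead the particular scaling of (4), which gives

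$$\rho_{s+1}^{-1}\approx\rho_s^{-1}-\beta\langle\xi^{s+1},\xi^s\rangle.$$

It has two consequences. First, the scalar products nearly telescope even when multiplied by a function of the step, so balance holds on average at each level of the step separately. Second, at every level the step changes little within the memory of method (2). The two lemmas below make these statements precise.

## 3 Convergence Analysis

A tilde marks the run of (2) with programmed steps $\alpha_s$. We take the two runs independent given the drift, and let $B_s$ include both histories. For constants $0<\mu\le L$ and $\eta\le1/4$, the standing conditions are

$$\|\xi^s\|\le G,\quad\|\tilde\xi^s\|\le G\quad\text{a.s.}, \tag{7}$$

$$L\rho_+\le\eta,\qquad\beta G^2\le\eta\mu,\qquad\delta\rho_+\le1, \tag{8}$$

$$\alpha_s>0,\qquad\rho_-\le\alpha_s\le\rho_+/2. \tag{9}$$

Sufficient conditions for (7) are given in Section 4. Sums without limits run over $0\le s<N$, and $\Delta Z_s=Z_{s+1}-Z_s$. Put $v_s=1/\alpha_s$ and

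$$P=\rho_0^{-1}+v_0+\sum|\Delta v_s|,\qquad Q=P/\beta. \tag{10}$$

Then $v_s\le P$ for $s\le N$, and (8) gives $PG^2/\mu\le Q$ and $G^2\le Q$.

The step $\rho_s$ depends on $\xi^s$. We therefore also use the $B_s$-measurable quantities $r_s=\rho_{s-1}$ (with $r_0=\rho_0$) and $t_s=\alpha_s/r_s$. The exponent in (6) equals $\rho_sT_s$, where

$$T_s=\langle\xi^{s+1},\xi^s\rangle-\delta\rho_s\|\xi^s\|^2,\qquad|T_s|\le2G\|\xi^s\|.$$

Hence by (7) and (8)

$$|\ln(\rho_s/r_s)|\le2\eta\mu r_s,\qquad|\rho_s/r_s-1|\le3\eta\mu r_s,\qquad|r_{s+1}^{-1}-r_s^{-1}|\le3\eta\mu. \tag{11}$$

A *weight* is a Lipschitz function $f$ on $[0,\infty)$ that is constant for large arguments. We write $f_s=f(t_s)$. In the lemmas, $C$ depends only on the weight and on $C'$.

**Lemma 1.** *Let (7)–(9) hold, let $f$ be a weight, and let $Z_s$ be random variables.*

*(a) If $|Z_s|\le C'G^2$, then $\big|\sum f_s\Delta Z_s\big|\le C\eta\sum|Z_s|+CQ$.*

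*(b) If $\mu|Z_s|\le C'G^2$ and $f$ vanishes for large arguments, then $\big|\sum r_s^{-1}f_s\Delta Z_s\big|\le C\eta\mu\sum|Z_s|+CQ$.*

**Proof.** For any sequence $A_s$,

$$\sum A_s\Delta Z_s=A_{N-1}Z_N-A_0Z_0-\sum_{s=1}^{N-1}(A_s-A_{s-1})Z_s.$$

In case (a), $f$ is bounded and is Lipschitz in $\ln t$. So (11) gives $|\Delta f_s|\le C(\eta+\rho_+|\Delta v_s|)$.

In case (b), the function $A(u,v)=uf(u/v)$ satisfies $|A|\le Cv$. Its partial derivatives $f+tf'$ and $-t^2f'$, where $t=u/v$, are bounded. Thus $A_s=A(r_s^{-1},v_s)$ satisfies $|A_s|\le CP$ and $|\Delta A_s|\le C(\eta\mu+|\Delta v_s|)$. Both claims follow. ∎

**Lemma 2.** *Let (7)–(9) hold. Let $\varphi$ be a nondecreasing weight with $|\varphi|\le1$ that vanishes at some $t_*\in[1/2,1]$. Then*

$$E\sum\varphi_s\big(\langle g^{s+1},\xi^s\rangle-\delta r_s\|\xi^s\|^2\big)\le C\eta\,E\sum\big(\|g^s\|^2+\mu r_s\|\xi^s\|^2\big)+CQ. \tag{12}$$

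**Proof.** Define

$$\Psi(u,v)=v\int_{t_*}^{u/v}\varphi(t)\,dt.$$

Then $0\le\Psi\le u+v$, $\Psi_u=\varphi(u/v)$ and $|\Psi_v|\le C$. Also $0\le\Psi_{uu}\le C/u$ almost everywhere.

The convex function $\Psi(\cdot,v_s)$ is minimal at $u=t_*v_s$. The corresponding step $\alpha_s/t_*$ lies in $[\rho_-,\rho_+]$ by (9). So the projection in (6) does not increase $\Psi(\rho^{-1},v_s)$.

Before projection, the reciprocal of the new step is

$$\rho_s^{-1}e^{-\beta\rho_sT_s}=\rho_s^{-1}-\beta T_s+O(\beta^2\rho_sT_s^2),$$

and it lies within a factor 2 of $\rho_s^{-1}$. Taylor's formula gives

$$\Psi(\rho_{s+1}^{-1},v_{s+1})\le\Psi(\rho_s^{-1},v_s)-\beta\varphi(\alpha_s/\rho_s)T_s+C\beta^2\rho_sT_s^2+C|\Delta v_s|.$$

Sum, divide by $\beta$, and use $\beta T_s^2\le4\eta\mu\|\xi^s\|^2$. This yields

$$\sum\varphi(\alpha_s/\rho_s)T_s\le C\eta\mu\sum r_s\|\xi^s\|^2+CQ.$$

Since $\rho_s$ and $\xi^s$ are $B_{s+1}$-measurable, $\xi^{s+1}$ may be replaced by $g^{s+1}$ under the expectation. By (11), replacing $\rho_s$ by $r_s$ on the left then changes each term by at most

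$$C\eta\mu r_s\big(\|g^{s+1}\|\|\xi^s\|+\|\xi^s\|^2\big)\le C\eta\big(\|g^{s+1}\|^2+\mu r_s\|\xi^s\|^2\big).$$

As $\|g^N\|^2\le Q$, this proves (12). ∎

We can now state the main result.

**Theorem 1.** *There are absolute constants $\eta_0>0$ and $C$ with the following property. Let $\delta=0$, let (7)–(9) hold with $\eta\le\eta_0$, and let*

$$F_s(x)=\tfrac12\langle x-\theta_s,H(x-\theta_s)\rangle,\qquad H=H^T,\qquad\mu I\le H\le LI, \tag{13}$$

$$E_s\langle\varepsilon^s,H\varepsilon^s\rangle=E_s\langle\tilde\varepsilon^s,H\tilde\varepsilon^s\rangle=\tau_s, \tag{14}$$

*where $\theta_s$ and $\tau_s$ are arbitrary nonrandom sequences. Then for every $N$*

$$J_N(\rho)\le(2+C\eta)\,J_N(\alpha)+CQ. \tag{15}$$

**Corollary.** *If these conditions hold for all constant steps $\alpha$ satisfying (9), then, with the infimum over those steps,*

$$\limsup_{N\to\infty}\frac{J_N(\rho)}N\le(2+C\eta)\inf_\alpha\limsup_{N\to\infty}\frac{J_N(\alpha)}N.$$

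**Proof of Theorem 1.** Put $w_s=H(\theta_s-\theta_{s+1})$ and $b_s=E\tilde g^s$. Then $\|b_s\|\le G$ and

$$g^{s+1}=g^s+w_s-\rho_sH\xi^s,\qquad b_{s+1}=b_s+w_s-\alpha_sHb_s. \tag{16}$$

Since $\|I-\alpha_sH\|\le1$,

$$\tfrac12\|w_s\|^2\le\|b_s\|^2+\|b_{s+1}\|^2. \tag{17}$$

Introduce

$$\|z\|_*^2=\langle z,H^{-1}z\rangle,\qquad k_s^2=\|g^s\|^2+r_s\tau_s,\qquad S=E\sum\big(k_s^2+\|b_s\|^2\big).$$

We write $X\preceq Y$ if $X\le Y+C\eta S+CQ$, and $X\simeq Y$ if this holds in both directions. All constants, including those in $O(\cdot)$, are absolute.

We have $\mu r_sE_s\|\xi^s\|^2\le r_sE_s\langle\xi^s,H\xi^s\rangle\le k_s^2$. So the right side of (12) is $\preceq0$, and (11) gives

$$E_s\rho_s\xi^s=r_s\big(g^s+O(\eta k_s)\big),\qquad E_s\rho_s^j\langle\xi^s,H\xi^s\rangle=r_s^{j-1}\big(r_s\tau_s+O(\eta k_s^2)\big),\quad j=1,2. \tag{18}$$

In particular, $\|E_s\rho_sH\xi^s\|\le C\eta k_s$ and $E_s\|\rho_sH\xi^s\|^2\le C\eta k_s^2$.

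We use the weights

$$\chi(t)=(1-t)_+,\qquad\varphi=1-2\chi,\qquad\omega=\chi(2-\chi).$$

Note that $(1-\chi_s)r_s=\min(r_s,\alpha_s)$.

**1.** We first establish the balance relation. By (16) and (18),

$$E_s\langle g^{s+1},\xi^s\rangle=\langle g^s+w_s,g^s\rangle-r_s\tau_s+O(\eta k_s^2),$$

$$E_s\|g^{s+1}\|^2=\|g^s+w_s\|^2+O(\eta)\big(k_s^2+\|w_s\|^2\big).$$

Together these give

$$E_s\langle g^{s+1},\xi^s\rangle=\|g^s\|^2-r_s\tau_s-\tfrac12\|w_s\|^2+\tfrac12E_s\Delta\|g^s\|^2+O(\eta)\big(k_s^2+\|w_s\|^2\big).$$

Substitute this in Lemma 2. Lemma 1(a) removes the increment of $\|g^s\|^2$, and (17) controls the remainder. We obtain

$$E\sum\varphi_s\big(\|g^s\|^2-r_s\tau_s-\tfrac12\|w_s\|^2\big)\preceq0. \tag{19}$$

**2.** Next we examine the iterations with $r_s>\alpha_s$, that is, with $\chi_s>0$. The one-step formulas in parts 2 and 3 are needed only on this event.

Let $h_s=g^s-b_s$. Then $H^{-1}\Delta h_s=-\rho_s\xi^s+\alpha_sb_s$ and $\alpha_s=(1-\chi_s)r_s$. By (18),

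$$E_sH^{-1}\Delta h_s=-r_s\big(h_s+\chi_sb_s+O(\eta k_s)\big), \tag{20}$$

$$\frac1{2r_s}E_s\Delta\|h_s\|_*^2=-\|h_s\|^2-\chi_s\langle h_s,b_s\rangle+\tfrac12r_s\tau_s+O(\eta)\big(k_s^2+\|b_s\|^2\big).$$

Multiply the last formula by $\chi_s$, sum, and apply Lemma 1(b). Since $\|g^s\|^2-\|b_s\|^2=\|h_s\|^2+2\langle h_s,b_s\rangle$, we get

$$E\sum\chi_s\big(\|g^s\|^2-\|b_s\|^2-\tfrac12r_s\tau_s\big)\simeq E\sum\omega_s\langle h_s,b_s\rangle. \tag{21}$$

**3.** We show that the right side of (21) is $\preceq0$. The difficulty is that the steps, and hence the weights, depend on the noise contained in $h_s$. We use a corrector, as in the Poisson equation method [10], built from the future of the nonrandom sequence $b$.

For $0<r\le\rho_+$ define

$$p_s(r)=\sum_{j=s}^{N-1}rH(I-rH)^{j-s}b_j,\qquad p_N(r)=0,$$

so that

$$p_s(r)=rHb_s+(I-rH)p_{s+1}(r). \tag{22}$$

In an eigenbasis of $H$, each coordinate of (22) is a convex combination. Hence

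$$\|p_s(r)\|_*^2\le r\|b_s\|^2+(1-r\mu)\|p_{s+1}(r)\|_*^2,$$

and by backward induction $\mu\|p_s(r)\|_*^2\le G^2$.

We also need a square-summable bound that is uniform in $r$. Let

$$M_s=\sup_r\big(\|p_s(r)\|+\|r\,\partial_rp_s(r)\|\big).$$

For $0<z\le1/4$, the kernel $z(1-z)^j$ and its derivative with respect to $\ln z$ are bounded in modulus by $Cze^{-zj/2}$. This majorant decreases in $j$ and has a bounded sum. So each eigencoordinate of $p_s(r)$ and of $r\,\partial_rp_s(r)$ is at most a constant times

$$\sup_{l\ge1}\frac1l\sum_{j=s}^{s+l-1}|b_{j,i}|$$

in modulus. Here $b_{j,i}$ is the same coordinate of $b_j$, and terms with $j\ge N$ are omitted. The Hardy–Littlewood inequality [18] states that the $\ell^2$ norm of this sequence of maximal averages is at most an absolute constant times the $\ell^2$ norm of the original sequence. Summing over coordinates gives $\sum M_s^2\le C\sum\|b_s\|^2$. Consequently

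$$m_s=k_s+\|b_s\|+M_s+M_{s+1}\quad\text{satisfies}\quad E\sum m_s^2\le CS.$$

The vector $q_s=p_s(r_s)$ is $B_s$-measurable. By (11), $\|q_{s+1}-p_{s+1}(r_s)\|\le2\eta\mu r_sM_{s+1}$. By (22), $p_{s+1}(r_s)-q_s=r_sH(p_{s+1}(r_s)-b_s)$, which is $O(\eta m_s)$. Therefore

$$H^{-1}\Delta q_s=r_s\big(q_s-b_s+O(\eta m_s)\big),\qquad\|\Delta q_s\|\le C\eta m_s. \tag{23}$$

Now write

$$\Delta\langle h_s,H^{-1}q_s\rangle=\langle H^{-1}\Delta h_s,q_s\rangle+\langle h_{s+1},H^{-1}\Delta q_s\rangle.$$

By (18), $E_sh_{s+1}=h_s+O(\eta m_s)$ and $E_s\|h_{s+1}\|\le Cm_s$. Thus (20) and (23) give

$$\frac1{r_s}E_s\Delta\langle h_s,H^{-1}q_s\rangle=-\langle h_s,b_s\rangle-\chi_s\langle b_s,q_s\rangle+O(\eta m_s^2),$$

$$\frac1{2r_s}\Delta\|q_s\|_*^2=\|q_s\|^2-\langle b_s,q_s\rangle+O(\eta m_s^2).$$

Both $Z_s=\langle h_s,H^{-1}q_s\rangle$ and $Z_s=\|q_s\|_*^2$ satisfy $\mu|Z_s|\le C\min(G^2,m_s^2)$ for $s<N$, and $Z_N=0$. Apply Lemma 1(b) to the first with the weight $\omega$, and to the second with the weight $\omega\chi$. This gives

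$$E\sum\omega_s\langle h_s,b_s\rangle\simeq-E\sum\omega_s\chi_s\langle b_s,q_s\rangle\simeq-E\sum\omega_s\chi_s\|q_s\|^2\le0.$$

By (21),

$$E\sum\chi_s\big(\|g^s\|^2-\|b_s\|^2-\tfrac12r_s\tau_s\big)\preceq0. \tag{24}$$

**4.** Add twice (24) to (19). Since $\varphi+2\chi=1$,

$$J_N(\rho)\preceq E\sum\Big[(1-\chi_s)r_s\tau_s+\tfrac12\varphi_s\|w_s\|^2+2\chi_s\|b_s\|^2\Big].$$

The first term is at most $\alpha_s\tau_s$. By (17) and $\varphi\le1-\chi$, the second is at most $(1-\chi_s)(\|b_s\|^2+\|b_{s+1}\|^2)$. Lemma 1(a) lets us replace $b_{s+1}$ by $b_s$ in the sum. Hence

$$J_N(\rho)\preceq2U,\qquad U=\sum\big(\|b_s\|^2+\tfrac12\alpha_s\tau_s\big).$$

Moreover $-\varphi_sr_s\ge r_s-2\alpha_s$, so (17) and (19) give $E\sum r_s\tau_s\preceq J_N(\rho)+4U$. It follows that $S\le CU+C\eta S+CQ$. As $S$ is finite, $S\le C(U+Q)$ when $\eta_0$ is small. Therefore

$$J_N(\rho)\le(2+C\eta)U+CQ.$$

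**5.** It remains to compare $U$ with the actual error of the programmed run. Let $z_s=\tilde g^s-b_s$. Then

$$J_N(\alpha)=\sum\big(\|b_s\|^2+E\|z_s\|^2\big),\qquad z_{s+1}=(I-\alpha_sH)z_s-\alpha_sH\tilde\varepsilon^s.$$

The numbers $Y_s=E\|z_s\|_*^2\le G^2/\mu$ satisfy

$$\Delta Y_s\ge-2\alpha_sE\|z_s\|^2+\alpha_s^2\tau_s.$$

Divide by $2\alpha_s$ and sum by parts. This gives $U\le J_N(\alpha)+PG^2/\mu\le J_N(\alpha)+Q$, and (15) follows. ∎

The factor 2 is needed even in one dimension and without noise.

**Theorem 2.** *Let $n=1$, $H=1$, $\varepsilon^s=\tilde\varepsilon^s=0$, $x^0=\tilde x^0=0$, $\delta=\rho_-=0$, $\rho_+=\eta\le1/4$ and $36\beta\le\eta$. There are a periodic drift and a constant step $\alpha$, satisfying (7)–(9) with $G=6$ and $\mu=L=1$, such that*

$$\liminf_{N\to\infty}\frac{J_N(\rho)}N\ge(2-3\eta)\lim_{N\to\infty}\frac{J_N(\alpha)}N>0.$$

**Proof.** Take $\theta_s=(-1)^s+2\sin(2\pi s/l)$ with an even $l\ge10$. Both runs stay in $[-3,3]$, so (7) holds.

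For fixed $x$, the sum of $(x-\theta_{s+1})(x-\theta_s)$ over a period is

$$l\big(x^2-1+2\cos(2\pi/l)\big)>l/2.$$

Suppose $\rho_s$ is below a sufficiently small threshold depending on $l$ and $\eta$. By (11), the next $l$ steps are at most $2\rho_s$. The cap is then inactive and the iterate moves by $O(l\rho_s)$. Hence

$$\rho_{s+l}^{-1}-\rho_s^{-1}\le-\beta l/2+O(\beta l^2\rho_s)<0.$$

Since the increments of $\rho_s^{-1}$ are bounded, $\rho_s^{-1}$ is bounded.

From $e^{-z}\ge1-z$ we have $\rho_{s+1}^{-1}\ge\rho_s^{-1}-\beta g^{s+1}g^s$. So $\sum g^{s+1}g^s$ is bounded below uniformly in $N$, and

$$\sum(\Delta g^s)^2\le2J_N(\rho)+O(1).$$

Now $\Delta\theta_s=-\Delta g^s-\rho_sg^s$, and the mean of $(\Delta\theta_s)^2$ over a period is at least 4. The triangle inequality in $\ell^2$ gives

$$\liminf J_N(\rho)/N\ge4/(\sqrt2+\eta)^2>2-3\eta.$$

For a constant step the recursion is linear. With $c_l=2-2\cos(2\pi/l)$, its response to the two frequencies gives

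$$\lim\frac{J_N(\alpha)}N=\frac4{(2-\alpha)^2}+\frac{2c_l}{\alpha^2+(1-\alpha)c_l}.$$

For $\alpha=l^{-1/2}$ this tends to 1 as $l\to\infty$. Any sufficiently large even $l$ proves the claim. ∎

For martingale drift the factor 2 disappears.

**Theorem 3.** *Keep the conditions of Theorem 1, except that the drift is random and*

$$E(\Delta\theta_s/B_s,\xi^s,\tilde\xi^s)=0,\qquad E_s\langle\Delta\theta_s,H\Delta\theta_s\rangle=\nu_s$$

*with nonrandom $\nu_s$. Put $U=\frac12\sum(\alpha_s\tau_s+\nu_s/\alpha_s)$. Then*

$$J_N(\rho)\le(1+C\eta)U+CQ,\qquad U\le J_N(\alpha)+Q. \tag{25}$$

**Proof.** Use the notation of the proof of Theorem 1, now with $S=E\sum k_s^2$. Formulas (18) remain valid. Take the weights $\omega(t)=(2-t)_+$ and $\varphi=1-\omega$.

Since $w_s$ is conditionally centered, $E_s\langle g^{s+1},\xi^s\rangle=\|g^s\|^2-r_s\tau_s+O(\eta k_s^2)$. Lemma 2 gives

$$E\sum\varphi_s\big(\|g^s\|^2-r_s\tau_s\big)\preceq0. \tag{26}$$

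Also

$$\frac1{2r_s}E_s\Delta\|g^s\|_*^2=-\|g^s\|^2+\frac{r_s\tau_s}2+\frac{\nu_s}{2r_s}+O(\eta k_s^2).$$

Apply Lemma 1(b) to this formula with the weight $\omega$, and add (26). We obtain

$$J_N(\rho)\preceq E\sum\Big[\Big(1-\frac{\omega_s}2\Big)r_s\tau_s+\frac{\omega_s\nu_s}{2r_s}\Big]\le U,$$

because $1-\omega(t)/2\le t/2$ and $t\,\omega(t)\le1$.

Since $-\varphi_sr_s\ge r_s-\alpha_s$, (26) also gives $E\sum r_s\tau_s\preceq J_N(\rho)+2U$. Thus $S\le C(U+Q)$, which proves the first inequality in (25).

For the second, the numbers $Y_s=E\|\tilde g^s\|_*^2\le G^2/\mu$ satisfy $\Delta Y_s\ge-2\alpha_sE\|\tilde g^s\|^2+\alpha_s^2\tau_s+\nu_s$. Divide by $2\alpha_s$ and sum by parts. ∎

Suppose that $\tau_s=\tau$, $\nu_s=\nu$, and that the step $\sqrt{\nu/\tau}$ satisfies (9). Then the long-run error per iteration is at most $(1+C\eta)\sqrt{\tau\nu}$. For $n=1$ and $H=1$, the Kalman predictor, which is given $\tau$ and $\nu$, has stationary error $\nu/2+\sqrt{\nu^2/4+\tau\nu}\ge\sqrt{\tau\nu}$. In this case the rule matches the best linear filter up to the factor $1+C\eta$.

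We turn to nonquadratic functions and to several steps. Split the coordinates into blocks, indexed by $i$. Each block is updated by (2) and (6), using its own components $x_i^s,\xi_i^s$ and its own step $\rho_{si}$. The competitor has steps $\alpha_{si}$ satisfying (9), and $Q$ now denotes the sum of the quantities (10) over the blocks. The functions need not be separable. A single block gives the scalar method, and the independence assumption below is then empty.

**Theorem 4.** *For every $K\ge1$ there are $\eta_0>0$ and $C$, depending only on $K$, with the following property. Let $\mu=L/K$ and $\delta=32K^2L$, and let (7)–(9) hold with $\eta\le\eta_0$. Let the $F_s$ be nonrandom, with $L$-Lipschitz gradients and $\nabla F_s(\theta_s)=0$. Suppose that at $x=x^s$ and at $x=\tilde x^s$*

$$\langle\nabla F_s(x),x-\theta_s\rangle\ge\mu\|x-\theta_s\|^2, \tag{27}$$

$$\|\nabla F_{s+1}(x)-\nabla F_s(x)\|\le L\big(K\|\Delta\theta_s\|+\eta\|x-\theta_s\|\big). \tag{28}$$

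*Suppose also that the blocks of $\varepsilon^s$ are independent given $B_s$, and that in both runs*

$$\sigma_{si}^2\le E_s\|\xi_i^s\|^2\le K\big(\sigma_{si}^2+\|g_i^s\|^2\big) \tag{29}$$

*with the same nonrandom $\sigma_{si}$. Then $J_N(\rho)\le C\,(J_N(\alpha)+Q)$ for every $N$.*

Condition (28) holds for every drift in the models $F_s(x)=F(x-\theta_s)$ and $F_s(x)=F(x)-\langle y_s,x\rangle$.

**Proof.** Rescaling the functions, we may assume $L=1$. Sums now run also over $i$ whenever that index appears. Put $e^s=x^s-\theta_s$, $\tilde e^s=\tilde x^s-\theta_s$ and $d^s=e^s-\tilde e^s$. In both runs $\mu\|e^s\|\le\|g^s\|\le\|e^s\|$. Define

$$X=E\sum\|e^s\|^2,\qquad R=E\sum r_{si}\|\xi_i^s\|^2,\qquad W=E\sum\|\tilde e^s\|^2+Q.$$

It suffices to prove $X\le CW$. In this proof $A\preceq A'$ means

$$A\le A'+C\eta(X+R)+C\sqrt{XW}+CW.$$

**1.** The variances $V_{si}=E\|\tilde x_i^s-E\tilde x_i^s\|^2\le E\|\tilde e_i^s\|^2\le K^2G^2$ satisfy

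$$\Delta V_{si}\ge-2\alpha_{si}E\langle\tilde x_i^s-E\tilde x_i^s,\tilde g_i^s\rangle+\alpha_{si}^2\big(\sigma_{si}^2-E\|\tilde g_i^s\|^2\big).$$

Division by $\alpha_{si}$ and summation by parts give $\sum\alpha_{si}\sigma_{si}^2\le CW$. From (29) and the identity $\Delta\theta_s=\Delta\tilde x^s-\Delta\tilde e^s$ we then get

$$E\sum\alpha_{si}\|\tilde\xi_i^s\|^2\le CW,\qquad E\sum\alpha_{si}\|\xi_i^s\|^2\preceq0,\qquad\sum\|\Delta\theta_s\|^2\le CW. \tag{30}$$

**2.** Let $c=\mu^2/8$, so that $c\delta=4$. Take the weights

$$\varphi(t)=\min\{c(t-1),1\},\qquad\chi=\frac{1-\varphi}{1+c}\in[0,1],$$

and put $Y=E\sum(1-\chi_{si})\|g_i^s\|^2$. We apply Lemma 2 to each block, with the decomposition

$$\langle g_i^{s+1},\xi_i^s\rangle=\|g_i^s\|^2+\langle\Delta g_i^s,g_i^s\rangle+\langle g_i^{s+1},\varepsilon_i^s\rangle.$$

By (28) and $\|\Delta x^s\|^2\le2\eta\sum_ir_{si}\|\xi_i^s\|^2$, the moduli of the middle terms have a sum over $i$ of at most

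$$\|e^s\|\big(K\|\Delta\theta_s\|+\eta\|e^s\|+\|\Delta x^s\|\big)\le K\|e^s\|\|\Delta\theta_s\|+2\eta\|e^s\|^2+\sum_ir_{si}\|\xi_i^s\|^2.$$

For the last term, let $\hat x$ be $x^{s+1}$ with its $i$-th block replaced by $x_i^s$. Given $B_s$, the point $\hat x$ is independent of $\varepsilon_i^s$. Also $\|g^{s+1}-\nabla F_{s+1}(\hat x)\|\le\rho_{si}\|\xi_i^s\|$. Hence

$$|E_s\langle g_i^{s+1},\varepsilon_i^s\rangle|\le2r_{si}E_s\|\xi_i^s\|^2.$$

Lemma 2 and (30) now give

$$E\sum\varphi_{si}\big(\|g_i^s\|^2-\delta r_{si}\|\xi_i^s\|^2\big)\preceq3R.$$

We have $\varphi\ge1-\chi-c$ and $-\varphi_{si}r_{si}\ge c(r_{si}-\alpha_{si})$. Using (30) and $c\delta=4$, we obtain

$$Y+R\preceq cX. \tag{31}$$

**3.** Expanding the square and using (11), we have in each block

$$\begin{aligned}\frac1{2r_{si}}E_s\Delta\|d_i^s\|^2\le{}&-\langle d_i^s,g_i^s\rangle+t_{si}\langle d_i^s,\tilde g_i^s\rangle+3\eta\mu r_{si}\|d_i^s\|E_s\|\xi_i^s\|\\&+2r_{si}E_s\|\xi_i^s\|^2+t_{si}\alpha_{si}E_s\|\tilde\xi_i^s\|^2.\end{aligned}$$

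Where $\chi_{si}>0$ we have $t_{si}\le1+1/c$. Multiply by $\chi_{si}$ and apply Lemma 1(b) and (30). This gives

$$E\sum\chi_{si}\langle d_i^s,g_i^s\rangle\preceq2R. \tag{32}$$

**4.** By (27),

$$\mu X\le E\sum\langle\tilde e^s,g^s\rangle+E\sum\chi_{si}\langle d_i^s,g_i^s\rangle+E\sum(1-\chi_{si})\langle d_i^s,g_i^s\rangle.$$

The first term is at most $\sqrt{XW}$. The third is at most

$$\frac\mu4E\sum\|d^s\|^2+\frac Y\mu\le\frac\mu2(X+W)+\frac Y\mu.$$

With (31) and (32) we find

$$\frac\mu2X\preceq\frac2\mu(Y+R)\preceq\frac{2c}\mu X=\frac\mu4X.$$

So $X\preceq0$, and $R\preceq0$ by (31). Written out, this is

$$X+R\le C\eta(X+R)+C\sqrt{XW}+CW.$$

For small $\eta_0$ it implies $X\le CW$. ∎

## 4 Implementation Strategies

The method uses one quasigradient per iteration. Besides the current point, it stores the previous point and one number per block.

**Algorithm.** Choose $x^0$ and $\rho_0$, and put $s=0$.

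*Step 1.* Observe $\xi^s$ at $x^s$.

*Step 2.* If $s>0$, compute $\rho_s$ in each block by (6).

*Step 3.* Compute $x^{s+1}$ by (2), increase $s$ by one, and return to Step 1.

**Choice of the parameters.** The parameters are fixed from bounds on $\mu$, $L$ and $G$, and also $K$ in Theorem 4. The constants in the theorems have not been optimized. In the first two remarks, the $F_s$ are $\mu$-strongly convex with $L$-Lipschitz gradients and $\|\varepsilon^s\|\le\sigma$. A gradient step with a scalar $\rho\le1/L$ is then a contraction with ratio $1-\rho\mu$.

- Suppose the solution stays in a bounded set, so that $\|\nabla F_s(x^0)\|\le G_0$. By induction $\|x^s-x^0\|\le(G_0+\sigma)/\mu$. Thus (7) holds for all runs started at $x^0$, with $G=(1+L/\mu)(G_0+\sigma)$, and one may take $\rho_-=0$. One choice of $a$ and $\rho_+$ then serves for every such drift, whatever its speed or shape. For coordinatewise steps, the same induction works in the maximum norm if the Hessians are uniformly strictly diagonally dominant.
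- Suppose the solution is unbounded but $\|\Delta\theta_s\|\le\gamma$, as for a random walk. Take $\rho_->0$. Then $\|x^s-\theta_s\|\le\max\{\|x^0-\theta_0\|,(\sigma+\gamma/\rho_-)/\mu\}$, which gives (7) with $G$ independent of $a$.
- The initial step affects only the additive term $Q$.
- If $H$ is block diagonal, Theorems 1 and 3 can be applied to each block that satisfies their hypotheses. The factors $2+C\eta$ and $1+C\eta$ then hold against blockwise programmed steps, without damping.
- The comparison is informative when the variation of $1/\alpha_s$ is small relative to the accumulated error. It gives nothing against $\alpha_s=c/s$ on a fixed objective, since $Q$ then grows linearly.

## 5 Results for Particular Problems

The statements in this section are consequences of the theorems; no simulations are reported.

**Problem 1. Inventory with drifting demand.** Consider an unconstrained form of the first test problem of [1]:

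$$F_s(x)=E\sum_i\max\{c_i^+(x_i-D_{si}),\,c_i^-(D_{si}-x_i)\},\qquad c_i^\pm>0.$$

Let the demand $D_{si}$ be an arbitrary bounded nonrandom trend plus an independent error. Assume that the errors of product $i$ have a fixed density, supported on a bounded interval and bounded above and away from zero there.

The component $\xi_i^s$ equals $c_i^+$ or $-c_i^-$. Outside the range of the demand, the step points back towards that range. So the iterates stay in a fixed box, on which (27) holds. Condition (28) holds because the functions are translates of each other, and (29) holds with $\sigma_{si}=\min(c_i^+,c_i^-)$.

Theorem 4 therefore applies, although the sample functions are nonsmooth. Here (3) is a weighted sum of squared differences between the actual and the optimal probabilities of meeting demand. Quantile recursions of this kind are also used in adaptive conformal prediction [19].

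**Problem 2. Periodic drift.** Let $n=1$, $H=1$ and $\theta_s=\sin(2\pi s/l)$, with bounded noise of variance $\tau$. With $c_l$ as in the proof of Theorem 2, a constant step has the stationary error

$$j(\alpha)=\frac{\alpha\tau}{2-\alpha}+\frac{c_l}{2\big(\alpha^2+(1-\alpha)c_l\big)}.$$

On $(0,c_l/2)$ this function is increasing and exceeds $1/2$. On the other hand, $j(l^{-2/3})=O(l^{-2/3})$. Exact gradient flow on $j$, which the scheme of [10], [11] is designed to follow, thus keeps an error of at least $1/2$ if it starts from a step in that interval.

By Theorem 1, rule (6) with $\delta=\rho_-=0$ has long-run error $O(l^{-2/3})$ from every initial step, with parameters that do not depend on $l$. So the rule that looks only one step ahead can be better by an unbounded factor than exact descent on the long-run error.

**Problem 3. Intermittent drift.** In Theorem 3, let the noise and the increments of the drift be bounded, and let $\tau_s=\tau$. Let $\nu_s=\nu$ during the first fraction $p$ of each period of length $l$, and $\nu_s=0$ otherwise.

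By the second inequality in (25), every permitted constant step has long-run error at least $\sqrt{p\tau\nu}$. Now take $\alpha_s=\sqrt{\nu/\tau}$ in the active phases and $\alpha_s=\rho_->0$ in the others, assuming (9). The first inequality gives

$$\limsup_{N\to\infty}\frac{J_N(\rho)}N\le(1+C\eta)\Big(p\sqrt{\tau\nu}+\frac{\rho_-\tau}2\Big)+\frac C{l\beta\rho_-}.$$

For small $\rho_-$ and sufficiently long periods, the adaptive rule is therefore better than every permitted constant step by a factor of order $p^{-1/2}$.
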